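# Optimal Complexity of One-Step and Multi-Step Model-Agnostic Meta-Learning in the Finite-Sum Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised applications of model-agnostic meta-learning (MAML), each task comes with $S$ support samples and $T$ query samples. Ji, Yang and Liang showed that $N$-step MAML then reaches an $\epsilon$-stationary point of the nonconvex meta objective with $O((T+NS)\epsilon^{-4})$ sample evaluations. We determine how far this cost can be lowered for each fixed $N$. Under their assumptions, which concern only the averaged losses, the optimal complexity is $\Theta((S+T)\epsilon^{-3})$. When the assumptions also hold sample by sample, one step and several steps separate. For $N=1$ the optimal complexity is $\Theta(\epsilon^{-3})$, regardless of $S$ and $T$. For every $N\ge2$ it is $\Theta(\epsilon^{-3}\min\{\sqrt S,\epsilon^{-1}\})$ among algorithms that, like MAML, do not return to old tasks. A replay buffer of up to $\epsilon^{-2}/S$ tasks does not help. The main tool is a multi-scale hard function that can be realized exactly through the inner stage of MAML by losses with Lipschitz Hessians.

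## 1. Introduction

Meta-learning uses a population of related tasks to prepare a learner for new ones. MAML (Finn et al., 2017) does so by learning an initialization. An inner stage adapts the initialization to a task by $N$ gradient steps on a support set. An outer stage then updates it to lower the loss of the adapted parameter on a query set.

Fallah et al. (2020) proved that one-step MAML converges on nonconvex losses, and Ji et al. (2022) extended the theory to $N$ steps. For pre-assigned support and query sets, which they call the finite-sum case, Ji et al. use $O(\epsilon^{-2})$ iterations of $O((T+NS)\epsilon^{-2})$ sample evaluations each. They also identify an obstacle that is absent when $N=1$: once the inner gradients are subsampled, the Hessians in the meta gradient are evaluated at the wrong points. Their finite-sum algorithm avoids this by reading the whole support set at every inner step.

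Two questions remain. How much of this cost is necessary? And does the obstacle belong to the analysis, or is the multi-step problem harder than the one-step problem? *We give matching upper and lower bounds, which show that on a stream of tasks the second inner step can cost a factor $\sqrt S$.*

### 1.1 Main Contributions

For fixed $N$, inner stepsize and regularity constants, we obtain the following optimal numbers of sample evaluations, with no logarithmic gaps.

| Regularity assumed for | $N=1$ | $N\ge2$ |
|---|---|---|
| the averaged losses, as in Ji et al. (2022) | $\Theta((S+T)\epsilon^{-3})$ | $\Theta((S+T)\epsilon^{-3})$ |
| every sample loss | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3}\min\{\sqrt S,\epsilon^{-1}\})$ |

The lower right entry is the main result. It concerns algorithms that retain access to at most $\max\{1,\epsilon^{-2}/S\}$ tasks at a time. The other three entries need no such restriction. All lower bounds apply to randomized algorithms with full Hessian access. To our knowledge, this is the first separation between the oracle complexities of one-step and multi-step MAML.

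### 1.2 Related Work

**Optimization theory for MAML.** Our setting, and the estimates in Lemmas 13 and 14, come from Ji et al. (2022). Variance reduction has been applied to meta-learning by Yang and Kwok (2022), among others. The upper bound in the first row of the table is a routine use of SPIDER (Fang et al., 2018).

**Conditional stochastic optimization.** One-step MAML is a conditional stochastic optimization problem. For this class, Hu et al. (2020) obtained the rates $O(\epsilon^{-6})$ and $O(\epsilon^{-5})$, together with lower bounds for a prescribed biased oracle. Those lower bounds do not constrain algorithms that build their own estimators. Multilevel Monte Carlo gives $\widetilde O(\epsilon^{-4})$ (Hu et al., 2021), and extrapolation gives $O(\epsilon^{-3.5})$ under higher-order smoothness (He and Kasiviswanathan, 2023).

Hu et al. (2024) combine multilevel estimators with SPIDER. Our algorithm uses this combination, with the standard antithetic coupling (Giles, 2015). For finitely many outer components, Jiang et al. (2026) track each component separately, at a cost linear in their number.

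**Lower bounds for nonconvex optimization.** We borrow the idea of a chain of hidden directions, with a bounded radial map and a regularizer, from Carmon et al. (2020). Arjevani et al. (2023) proved an $\Omega(\epsilon^{-3})$ bound under mean-squared smoothness. Peng et al. (2026) obtained tight finite-sum bounds under individual smoothness by spreading hidden information over many components. Our division of a direction among task types follows the same principle, and our $\Omega(\epsilon^{-3})$ bound for $N=1$ is close in spirit to these results.

Lower bounds for bilevel optimization (Kwon et al., 2024; Chen et al., 2025) concern exactly solved inner problems. Our sum of cutoffs at different scales is modeled on classical extension constructions (Stein, 1970).

## 2. Problem Setup

### 2.1 Finite-Sum Case: Meta Objective

A task $i\sim p(\mathcal T)$ has a support set $S_i$ of size $S$, a query set $T_i$ of size $T$, and twice differentiable sample losses $l_i(\cdot;\tau)$ on $\mathbb R^d$. For a list $A$ of its samples, $l_A$ denotes their average loss. The meta objective is

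$$\mathcal L(w)=\mathbb E_i\,\mathcal L_i(w),\qquad \mathcal L_i(w)=l_{T_i}(w_N),\qquad w_{j+1}=w_j-\alpha\nabla l_{S_i}(w_j),\quad w_0=w .$$

For an inner loss $f$ with gradient descent path $(w_j)$ and an outer loss $g$, write

$$G[f,g](w)=\prod_{j=0}^{N-1}\big(I-\alpha\nabla^2f(w_j)\big)\nabla g(w_N).$$

Then $\nabla\mathcal L_i=G[l_{S_i},l_{T_i}]$.

### 2.2 Oracle Model

An algorithm may draw independent tasks from $p(\mathcal T)$ free of charge. A *call* specifies a task that the algorithm holds, one of its samples and a point. It returns the value, gradient and Hessian of that sample loss at that point. The algorithm knows all problem parameters, but learns about tasks only through calls. It may be randomized, and it may store every answer.

An algorithm has *buffer size* $M\in\{1,2,\dots,\infty\}$ if it holds at most $M$ tasks at a time. A released task cannot be called again. MAML has $M=1$ for every batch size, because the tasks of a batch can be processed one after another.

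The *complexity* of a problem class is the least budget of calls with which some algorithm guarantees $\mathbb E\|\nabla\mathcal L(\widehat w)\|\le\epsilon$ on all its instances, in all dimensions.

## 3. Lower Bounds for MAML in Finite-Sum Case

Throughout, $N\ge1$ and $\alpha,L,\rho,\sigma,b,\Delta>0$ are the *fixed parameters*. In this section, Section 5.1 and Appendix A, $C$ denotes an absolute constant, and $c>0$ depends only on the fixed parameters.

### 3.1 Basic Assumptions

The first assumption collects the finite-sum conditions of Ji et al. (2022).

**Assumption 1.** The losses $l_{S_i}$ and $l_{T_i}$ are bounded below and have $L$-Lipschitz gradients and $\rho$-Lipschitz Hessians. With $l_T=\mathbb E_i l_{T_i}$, for all $w$,

$$\mathbb E_i\|\nabla l_{T_i}(w)-\nabla l_T(w)\|^2\le\sigma^2,\qquad \|\nabla l_{S_i}(w)-\nabla l_{T_i}(w)\|\le b_i,\qquad \mathbb E_i b_i^2\le b^2 .$$

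Moreover, $\mathcal L(0)-\inf\mathcal L\le\Delta$.

The second imposes these regularity conditions on individual samples.

**Assumption 2.** Every sample loss has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. For all $w$, $i$ and $\tau,\tau'\in S_i\cup T_i$, we have $\|\nabla l_i(w;\tau)-\nabla l_i(w;\tau')\|\le b$.

Under Assumption 2 we take $b_i=b$.

### 3.2 Challenges of Separating Multi-Step from One-Step MAML

First, a task must withhold information until much of its support set has been read, although a few samples already estimate its gradient well. We put the information in the Hessian of the support loss, within distance $r\approx S^{-1/2}$ of the inner iterate $w_{N-1}$. For $N\ge2$, locating this point takes $\Omega(S)$ calls. For $N=1$ the algorithm already knows it.

Second, because Hessians are Lipschitz, such a hidden term changes the meta loss by only $O(r^2)$. It can indicate a direction, but a visible term must supply the decrease of the objective. The visible term has slope $\epsilon$ and varies at scale $r$, so its third derivative is of order $\epsilon/r^2$. This is too large for a sample loss when $S\gg1/\epsilon$. We therefore generate this term through the inner stage as well, using a hard function that splits into scales.

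Third, the algorithm can choose an initialization whose inner path misses the hidden region. Such points must not be stationary.

### 3.3 Hard Instance and Its Properties

Fix three smooth functions on $[0,\infty)$:

- $\chi$ is nonincreasing, equals $1$ on $[0,\frac18]$, and vanishes on $[\frac14,\infty)$.
- $\Lambda$ is nonincreasing, is constant near $0$, satisfies $\Lambda'\le-3$ on $[\frac18,\frac14]$, and vanishes on $[\frac12,\infty)$.
- $\Upsilon$ is convex, equals $t^2/2$ on $[0,1]$, and is affine on $[2,\infty)$. Hence $\Upsilon'(t)\ge\min\{t,1\}$.

Let $\kappa=2+\|\chi'\|_\infty/4$ and $\psi(\xi)=\chi\big(\|\xi\|/(8\kappa)\big)\,\xi$. Then $\psi(\xi)=\xi$ for $\|\xi\|\le\kappa$, and $\psi(\xi)=0$ for $\|\xi\|\ge2\kappa$. Also $\|\psi\|\le2\kappa$ and $\|D\psi\|\le\kappa-1$. In every dimension, the derivatives of orders one to three of $\psi$, $\chi(\|\cdot\|)$, $\Lambda(\|\cdot\|)$ and $\Upsilon(\|\cdot\|)$ have operator norm at most $C$.

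The *code* of a word $(c_1,\dots,c_n)\in[Q]^n$ is the unit vector $n^{-1/2}\sum_ke_{k,c_k}\in\mathbb R^{n\times Q}$, where the $e_{k,q}$ are the standard basis vectors.

**A multi-scale hard function.** Take a complete binary tree of height $H$, with root $o$ and leaves at height $0$. Let $R_h=(3/2)^h$, and write $R_v=R_h$ when $v$ has height $h$. Each node $v$ has a word $(c_{vk})_{k\le n}$ with code $\theta_v$, and a block of variables $x_v\in\mathbb R^{n\times Q}$. For $x=(x_v)_v$, define

$$\xi_v=x_v/R_v,\qquad d_v=\|\xi_v-\theta_v\|,\qquad g_v=\chi(d_v),\qquad P_v=-R_v\big(2\kappa+\langle\theta_v,\psi(\xi_v)\rangle\big).$$

The gate $g_v$ records whether $\theta_v$ has been found. The term $P_v\in[-4\kappa R_v,0]$ pulls $\xi_v$ in the direction $\theta_v$.

Let $E_0=4\kappa$ and $E_h=2E_{h-1}+(4\kappa+2\Lambda(0))R_h$, so that $E_h\le C2^h$. For a leaf, set $F_v=P_v$. For a node $v$ of height $h\ge1$ with left child $v_1$ and right child $v_2$, set

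$$\begin{aligned}F_v={}&(1-g_{v_1})F_{v_1}+g_{v_1}(1-g_{v_2})(F_{v_2}-E_{h-1})+g_{v_1}g_{v_2}(P_v-2E_{h-1})\\&-R_{h-1}\big(\Lambda(d_{v_1})+\Lambda(d_{v_2})\big).\end{aligned}\tag{1}$$

Thus $F_v$ leads first to $\theta_{v_1}$, then to $\theta_{v_2}$, and then to $\theta_v$. The hard function is $F=W+F_o$, where

$$W(x)=R_*^2\,\Upsilon(|x|_*/R_*),\qquad |x|_*^2=\sum_v\|x_v\|^2/R_v,\qquad R_*^2=8\kappa^2\sum_vR_v .$$

Note that $2^H\le R_*^2\le C2^H$.

Define weights by $\pi_o=1$, $\pi_{v_1}=\pi_v(1-g_{v_1})$ and $\pi_{v_2}=\pi_vg_{v_1}(1-g_{v_2})$. Let $f_v$ be the right side of (1) with $F_{v_1},F_{v_2}$ replaced by zero, and let $f_v=P_v$ for leaves. Unrolling (1) gives

$$F_o=\sum_{h=0}^HF^{(h)},\qquad F^{(h)}=\sum_{v\text{ of height }h}\pi_vf_v .$$

Finally, divide the leaf level among $n$ types:

$$U_k=-\sum_{\text{leaves }v}\pi_v\Big(\frac{2\kappa}{\sqrt n}+\langle e_{k,c_{vk}},\psi(x_v)\rangle\Big),\qquad \frac1n\sum_{k=1}^nU_k=\frac{F^{(0)}}{\sqrt n}.\tag{2}$$

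**Proposition 1.**

*(a) For $0\le j\le3$, we have $\|D^jF^{(h)}\|\le C2^hR_h^{-j}$ and $\|D^jU_k\|\le C$. For $1\le j\le3$, we have $\|D^jW\|\le CR_*^{2-j}$.*

*(b) If $d_o(x)>\frac12$, then $\|\nabla F(x)\|\ge\frac14$.*

**The tasks.** Let $1\le m\le S$ be an integer, and let $\gamma\in(0,1]$ be a small constant with $N\alpha\gamma\le\frac12$. Set

$$\beta=\alpha\gamma,\qquad \eta=\gamma\beta^2,\qquad r=\frac{\beta\sqrt m\,\lfloor S/m\rfloor}{S}\in\Big[\frac{\beta}{2\sqrt m},\frac\beta{\sqrt m}\Big].$$

Choose the height $H\ge0$ so that

$$\sqrt n/2<2^Hr^2\le\sqrt n.\tag{3}$$

The meta parameter is $w=(x,z)$, with $z=(u,y)\in\mathbb R\times\mathbb R^{m\times Q}$. Put $r_h=\min\{rR_h,\beta\}$ and $u_*=(N-1)\beta$, and define

$$\zeta_h(u)=(u-u_*)\,\chi(|u-u_*|/r_h).$$

A *signal task* has a type $k\in[n]$, a sign, and a key $(c_1,\dots,c_m)\in[Q]^m$ with code $\omega$. Its support samples carry vectors $a_\tau$. For each $j\le m$, a fixed group of $\lfloor S/m\rfloor$ samples has $a_\tau=e_{j,c_j}$, and the remaining samples have $a_\tau=0$. The mean $\bar a$ therefore satisfies $\beta\bar a=r\omega$. Let

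$$\phi(w)=\eta r^2\Big[\zeta_0(u)\,\chi\big(\|y/r-(N-1)\omega\|\big)\,U_k(x/r)+\frac1{\sqrt n}\sum_{h=1}^H\zeta_h(u)F^{(h)}(x/r)\Big].\tag{4}$$

For the sign $+$, the sample losses are

$$\text{support: }\ -\gamma\langle(1,a_\tau),\psi(z)\rangle+\phi(w),\qquad\qquad\text{query: }\ -\gamma\langle(1,0),\psi(z)\rangle .$$

For the sign $-$, replace $z$ by $-z$ throughout.

There is also an *anchor task*. Its support losses are zero, and each of its query losses equals

$$\sqrt\gamma\,\Upsilon(\|z\|)+\beta\eta r^2n^{-1/2}\,W(x/r).$$

A draw returns the anchor with probability $\frac12$. Otherwise it returns a signal task with independent uniform type, sign and key.

**Proposition 2.** *There is $\gamma>0$, depending only on the fixed parameters, for which every such instance satisfies Assumptions 1 and 2. Moreover, with $c_0=\gamma\beta^4/32$,*

$$\|\nabla\mathcal L(x,z)\|\ge\frac{c_0}{\sqrt{mn}}\qquad\text{whenever } d_o(x/r)>\tfrac12 .$$

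The next proposition bounds the cost of finding $\theta_o$.

**Proposition 3.** *Suppose that $m=1$, or that $N\ge2$ and $M\le n/8$. Draw the words of the nodes independently and uniformly, with $Q$ sufficiently large. Then every algorithm with buffer size $M$ and at most $2^Hmn/32$ calls outputs a point with $d_o(x/r)>\frac12$ with probability at least $\frac34$.*

### 3.4 Main Lower Bounds

**Theorem 4.** *Let $\epsilon\le c$, and let $S,T,M$ be arbitrary. Under Assumptions 1 and 2, the complexity with buffer size $M$ is at least $c\,\epsilon^{-3}$. If $N\ge2$, it is also at least*

$$c\,\epsilon^{-3}\min\Big\{\sqrt S,\ \frac1{\epsilon\sqrt M}\Big\}.$$

To see where $\sqrt S$ comes from, take $m=S$. The tree then has about $\sqrt S/\epsilon$ leaves. Each leaf needs about $n\approx1/(S\epsilon^2)$ new tasks, and each of these needs about $S$ calls.

Without Assumption 2, the linear dependence on the set sizes in the bound of Ji et al. cannot be removed.

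**Theorem 5.** *Let $\epsilon\le c$. Under Assumption 1 alone, the complexity is at least $c\,(S+T)\epsilon^{-3}$, even for $M=\infty$.*

## 4. Matching Upper Bounds in Finite-Sum Case

In this section, Section 5.2 and Appendix B, we assume $\alpha\le1/(8NL)$, which includes the stepsize in the corollaries of Ji et al. Here $C$ depends only on $L,\rho,\sigma,b,\Delta$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\Gamma(w)=1+\|\nabla\mathcal L(w)\|$.

### 4.1 Properties of Subsampled Meta Gradient

Draw a task $i$, a uniform query sample $\tau'$, and a list $A$ of $m$ independent uniform support samples. Set

$$G_A=G[l_A,\,l_i(\cdot;\tau')],\qquad G_*=G[l_{S_i},\,l_i(\cdot;\tau')].$$

Then $\mathbb EG_*=\nabla\mathcal L$.

**Proposition 6.** *Under Assumptions 1 and 2, each $G\in\{G_A,G_*\}$ satisfies*

$$\|G(w)\|_{L^2}\le C\Gamma(w),\qquad \|G(w)-G(w')\|_{L^2}\le C\Gamma(w)\|w-w'\|.$$

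*In addition, $\|G_A(w)-G_*(w)\|_{L^2}\le C\Gamma(w)/\sqrt m$.*

With one inner step, the subsampling error also varies slowly in $w$. This is the reason for the better complexity.

**Proposition 7.** *Under Assumptions 1 and 2 with $N=1$,*

$$\|(G_A-G_*)(w)-(G_A-G_*)(w')\|_{L^2}\le C\Gamma(w)\|w-w'\|/\sqrt m .$$

*Moreover, $(G_A-G_*)(w)=\frac1m\sum_{\tau\in A}X_\tau+\mathcal R_A$ with $\|\mathcal R_A\|_{L^2}\le C/m$. Here $X_\tau$ depends only on $(w,i,\tau',\tau)$ and has mean zero over $\tau\in S_i$.*

### 4.2 Main Convergence Results

Let $Y_0=G_A$ with $|A|=1$. For $\ell\ge1$, let

$$Y_\ell=G_A-\tfrac12(G_{A'}+G_{A''}),$$

where $|A|=2^\ell$ and $A',A''$ are the two halves of $A$. Given a step length $\delta\in(0,1)$, we use the levels $\ell=0,\dots,\bar\ell$ with the following parameters.

| Case | $\bar\ell$ | $s_\ell$ | $\lambda_\ell$ | $\nu_\ell$ |
|---|---|---|---|---|
| (a) Assumption 1 | $0$ | $1$ | $1$ | $1$ |
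| (b) Assumptions 1 and 2 | $\lceil\log_2\min\{S,\delta^{-2}\}\rceil$ | $2^{-\ell/2}$ | $1$ | $2^{(\ell-\bar\ell)/8}$ |
| (c) Assumptions 1 and 2, $N=1$ | $\lceil\log_2\delta^{-1}\rceil$ | $2^{-\ell}$ | $2^{-\ell/2}$ | $2^{-\ell/8}$ |

In case (a), we instead take $Y_0=\nabla\mathcal L_i$. In case (b) with $S\le\delta^{-2}$, we replace $G_A$ by $G_*$ in $Y_{\bar\ell}$. The restart periods and batch sizes are

$$q_\ell=\Big\lceil\frac{s_\ell}{\lambda_\ell\delta}\Big\rceil,\qquad B_\ell=\Big\lceil\frac{s_\ell^2}{\nu_\ell^2\delta^2}\Big\rceil,\qquad B'_\ell=\Big\lceil\frac{s_\ell\lambda_\ell}{\nu_\ell^2\delta}\Big\rceil .$$

> **Algorithm 1: Multilevel variance-reduced MAML**
>
> Set $w^0=0$ and $K=\lceil\delta^{-2}\rceil$. For $k=0,\dots,K-1$:
>
> 1. For each $\ell$ such that $q_\ell$ divides $k$, let $\widehat G_{k,\ell}$ be the mean of $B_\ell$ fresh copies of $Y_\ell(w^k)$.
> 2. For each other $\ell$, let $\widehat G_{k,\ell}$ be $\widehat G_{k-1,\ell}$ plus the mean of $B'_\ell$ fresh copies of $Y_\ell(w^k)-Y_\ell(w^{k-1})$.
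> 3. Set $\widehat G_k=\sum_\ell\widehat G_{k,\ell}$ and $w^{k+1}=w^k-\delta\,\widehat G_k/\|\widehat G_k\|$, with $0/0=0$.
>
> Output $w^k$ for a uniformly random $k<K$.

Each copy uses one task, with the same samples at both points. Hence the buffer size is one.

**Theorem 8.** *Let $\epsilon\le1$ and $\delta=\epsilon/C$ for a sufficiently large $C$. Then Algorithm 1 achieves $\mathbb E\|\nabla\mathcal L(\widehat w)\|\le\epsilon$. In cases (a), (b) and (c), its number of calls is, respectively,*

$$O\big((T+NS)\epsilon^{-3}\big),\qquad O\big(N\epsilon^{-3}\min\{\sqrt S,\epsilon^{-1}\}\big),\qquad O(\epsilon^{-3}).$$

Theorems 4, 5 and 8 immediately give the following.

**Corollary 9.** *For fixed parameters with $\alpha\le1/(8NL)$ and sufficiently small $\epsilon$, the following hold uniformly in $S$, $T$ and $M$.*

1. *Under Assumption 1, the complexity is $\Theta((S+T)\epsilon^{-3})$.*
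2. *Under Assumptions 1 and 2 with $N=1$, it is $\Theta(\epsilon^{-3})$.*
3. *Under Assumptions 1 and 2 with $N\ge2$ and $M\le\max\{1,\epsilon^{-2}/S\}$, it is $\Theta(\epsilon^{-3}\min\{\sqrt S,\epsilon^{-1}\})$.*

## 5. Proofs of Main Results

Section 5.1 proves the lower bounds using the lemmas of Appendix A. Section 5.2 proves the upper bounds using those of Appendix B.

### 5.1 Proofs for Section 3: Lower Bounds

#### Proof of Proposition 1

(a) Let $v$ have height $h$. The function $f_v$ is built from bounded smooth functions at the scales $R_h$ and $R_{h-1}$, with coefficients at most $C2^h$. Hence $\|D^jf_v\|\le C2^hR_h^{-j}$. Lemma 10 and the Leibniz rule give the bound on $F^{(h)}$, and likewise the bound on $U_k$. The bound on $W$ follows by scaling, since $|x|_*$ is the Euclidean norm of a linear contraction of $x$.

(b) Let $t=|x|_*/R_*$.

*Suppose first that $t>1$.* Call a node far if $\|\xi_v\|>2\kappa$. For a far node, $F_o$ is locally independent of $x_v$, so $\nabla_{x_v}F=\Upsilon'(t)\,\xi_v/t$. The other nodes contribute at most $4\kappa^2\sum_vR_v=R_*^2/2$ to $|x|_*^2=\sum_vR_v\|\xi_v\|^2$. Therefore

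$$\sum_{v\text{ far}}\|\xi_v\|^2\ge\frac{t^2R_*^2}{2R_H}\ge t^2,$$

and $\|\nabla F(x)\|\ge\Upsilon'(t)\ge1$.

*Suppose now that $t\le1$,* so that $\nabla_{x_v}W=\xi_v$. The first line of (1) is a convex combination. Induction thus gives $-E_h\le F_v\le0$ at height $h$, and consequently

$$F_{v_1}\ge F_{v_2}-E_{h-1}\ge P_v-2E_{h-1}.$$

It follows that the right side of (1) is nonincreasing in $g_{v_1}$ and in $g_{v_2}$.

The block $x_v$ enters $F_o$ only through $P_v$, $g_v$ and $\Lambda(d_v)$. Since $\chi'\le0$ and $\Lambda'\le0$, the chain rule gives, when $d_v>0$,

$$\nabla_{x_v}F=\xi_v-\varpi_v\,D\psi(\xi_v)^{\top}\theta_v+\mu_v\,\frac{\xi_v-\theta_v}{d_v}.\tag{5}$$

Here $\varpi_v=\pi_v$ for a leaf, and $\varpi_v=\pi_vg_{v_1}g_{v_2}$ otherwise. We have $\mu_v=0$ if $v=o$ or $d_v>\frac12$. For every $v\ne o$, we have $\mu_v\ge\pi_{\mathrm{parent}(v)}|\Lambda'(d_v)|\ge0$.

Now walk down from the root, maintaining $\pi_v=1$ and $d_v>\frac14$. There are three possibilities at a node $v$.

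- A child $v'$ has $d_{v'}\in[\frac18,\frac14]$. Then $\mu_{v'}\ge3$, $\|\xi_{v'}\|\le\frac54$ and $D\psi(\xi_{v'})=I$. By (5), $\|\nabla_{x_{v'}}F\|\ge3-\frac54-1$, and we are done.
- No child is of that kind, but some child has $d_{v'}>\frac14$. Move to the leftmost such child. Its weight is $1$.
- The node is a leaf, or both children have $d_{v'}<\frac18$. Then $\varpi_v=1$. If $\|\xi_v\|\le\kappa$, the vector (5) equals $(1+\mu_v/d_v)(\xi_v-\theta_v)$ and has norm at least $\frac14$. Otherwise $\mu_v=0$, and its norm is at least $\kappa-(\kappa-1)=1$.

The walk ends in the first or the third case. ∎

#### Proof of Proposition 2

*Step 1: regularity.* We have $|\zeta_h^{(j)}|\le Cr_h^{1-j}$ and $r_0=r$. For $0\le j\le3$, the first term of (4) therefore has $j$-th derivative at most $C\eta r^{3-j}\le C\eta$. By Proposition 1(a), $r_h\le\min\{rR_h,1\}$ and (3), the $h$-th term has $j$-th derivative at most

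$$\frac{C\eta r^22^h}{\sqrt n}\,r_h^{1-j}\le\frac{C\eta r^22^h}{\sqrt n}\Big(\frac1{r^2R_h^2}+\frac1{\beta^2}\Big)\le C\eta\Big(\big(\tfrac89\big)^h+\frac{2^{h-H}}{\beta^2}\Big).$$

Summing over $h$ gives $\|D^j\phi\|\le C\eta/\beta^2=C\gamma$. So the sample losses of signal tasks, and their first three derivatives, are bounded by $C\gamma$.

By (3), $rR_*$ is within a constant factor of $n^{1/4}$. For $1\le j\le3$, the $W$ term of the anchor thus has $j$-th derivative at most $C\beta\eta n^{-1/2}(rR_*)^{2-j}\le C\gamma$.

Hence all sample losses are bounded below, and their first three derivatives are at most $C\sqrt\gamma$. The anchor loss is minimized at $0$, so $\mathcal L(0)-\inf\mathcal L\le C\gamma$. Both assumptions hold when $\gamma$ is small.

*Step 2: the meta objective at $z=0$.* Take a signal task of sign $+$ and start at $(x,0)$. We claim that

$$w_j=(x,\ j\beta,\ jr\omega)\qquad\text{for } j\le N-1 .$$

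These points have $\|z\|<1$, so $\psi$ is the identity near them. For $j\le N-2$ we have $|j\beta-u_*|\ge\beta$, so $\phi$ vanishes near $w_j$. The gradient step then adds $(0,\beta,\beta\bar a)=(0,\beta,r\omega)$, which proves the claim.

At $w_{N-1}$, every $\zeta_h$ equals $0$, every $\zeta_h'$ equals $1$, and the cutoff in $y$ equals $1$. Thus $\nabla\phi(w_{N-1})$ has only a $u$-component, namely

$$\partial_u\phi=\eta r^2\Big[U_k+\frac1{\sqrt n}\sum_{h\ge1}F^{(h)}\Big](x/r).$$

It follows that $w_N=(x,\ N\beta-\alpha\,\partial_u\phi,\ Nr\omega)$. For small $\gamma$, this point has $\|z\|\le\kappa$. The meta loss of the task is then exactly $-\gamma N\beta+\beta\,\partial_u\phi$. The sign $-$ gives the same value. Averaging with (2) and adding the anchor yields

$$\mathcal L(x,0)=-\frac{\gamma N\beta}2+\frac{\beta\eta r^2}{2\sqrt n}\,F(x/r).\tag{6}$$

*Step 3: other values of $z$.* Let $\Psi$ be the mean meta loss of the signal tasks. Each of their inner steps has Jacobian of norm at most $1+C\beta$ and second derivative at most $C\beta$. Since $N\beta\le1$, the chain rule gives $\|\nabla\Psi\|\le C\gamma$ and $\|\nabla^2\Psi\|\le C\gamma$.

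Reflection in $z$ commutes with gradient descent and exchanges the two signs. So $\Psi$ is even in $z$, and $\nabla_z\Psi(x,0)=0$. For $z\neq0$ we obtain

$$\nabla\mathcal L(x,z)=\Big(\nabla_x\mathcal L(x,0),\ \frac{\sqrt\gamma}2\,\Upsilon'(\|z\|)\frac z{\|z\|}\Big)+\frac12\big(\nabla\Psi(x,z)-\nabla\Psi(x,0)\big).$$

The last term has norm at most $C\gamma\min\{\|z\|,1\}$. For small $\gamma$, this is at most half the norm of the first vector. Therefore $\|\nabla\mathcal L(x,z)\|\ge\frac12\|\nabla_x\mathcal L(x,0)\|$ for all $z$.

If $d_o(x/r)>\frac12$, then (6) and Proposition 1(b) give

$$\|\nabla\mathcal L(x,z)\|\ge\frac{\beta\eta r}{16\sqrt n}\ge\frac{c_0}{\sqrt{mn}}.\qquad∎$$

#### Proof of Proposition 3

*Step 1: disclosure rules.* We introduce a referee who discloses symbols as the algorithm runs. Different draws count as different tasks.

A leaf is *finished* once more than $n/4$ of its symbols have been disclosed. An internal node is finished once all leaves below it are. When a node becomes finished, its whole word is disclosed. The *current leaf* is the leftmost unfinished leaf.

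At each draw, the referee says whether the task is the anchor, and otherwise gives its type and sign. At each call to a signal task of type $k$, the referee applies two rules.

1. If the sample has $a_\tau=e_{j,c_j}$, disclose the key symbol $c_j$.
2. If the task has now received more than $m/4$ calls, it is *open*. In that case disclose its whole key and the $k$-th symbol of the current leaf.

*Step 2: simulation.* Define the simulated answer to a call from the formula for the sample loss, with two changes. Set $g_v$ and $\Lambda(d_v)$ to zero for every node that was unfinished before the call. Drop the first term of (4) if the task is not open.

This answer uses only disclosed symbols. Indeed, an unfinished internal node $v$ has an unfinished child, so the coefficient $g_{v_1}g_{v_2}$ of $P_v$ is zero. Next, consider a leaf $v$ to the right of the current leaf. The left child of their lowest common ancestor is unfinished, and its gate is a factor of $\pi_v$. Hence $\pi_v=0$. Finally, the word of the current leaf enters only through its $k$-th symbol, and only when the task is open.

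The simulated and true losses agree near the called point unless one of the following occurs:

- Some unfinished node has $d_v(x/r)\le\frac12$.
- The task is not open and $\|\pm y/r-(N-1)\omega\|\le\frac14$, where $\pm$ is its sign.

The second event requires $m\ge4$, and hence $N\ge2$. It then implies that $\omega$ is within $\frac14$ of $\pm y/((N-1)r)$.

Run the algorithm on simulated answers. All its decisions depend only on disclosed information and its own randomness. Given the history, the undisclosed symbols are therefore independent and uniform. At most a quarter of the symbols of an unfinished word, or of the key of an unopened task, are known.

By Lemma 11, the two events have total probability at most $3\cdot2^{H+1}/\sqrt Q$ at each call. The same bound holds for the first event at the output. For large $Q$, with probability at least $\frac34$ none of them ever occurs. The true and simulated runs then coincide, and the output has $d_o(x/r)>\frac12$ unless the root is finished.

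*Step 3: counting calls.* The *phase* of a leaf consists of the calls made while it is current. A completed phase contains calls to open tasks of more than $n/4$ different types. If $m=1$, it therefore has more than $mn/32$ calls.

Otherwise, at most $M\le n/8$ of these tasks were held when the phase began. Each of the others received all its calls so far during this phase, and there were more than $m/4$ of them. Again the phase has more than $mn/32$ calls.

There are $2^H$ leaves, so $2^Hmn/32$ calls cannot finish the root. ∎

#### Proof of Theorem 4

Let $\Xi=(c_0/(4\epsilon))^2$, and assume $\Xi\ge1$. If $N\ge2$ and $8M\le\Xi$, take $m=\min\{S,\lfloor\Xi/(8M)\rfloor\}$. Otherwise take $m=1$. In both cases let $n=\lfloor\Xi/m\rfloor$. Then $\Xi/2\le mn\le\Xi$, and $n\ge8M$ in the first case.

Consider an algorithm with at most $2^Hmn/32$ calls. By Propositions 2 and 3, its output has gradient norm at least $4\epsilon$ with probability at least $\frac34$. So for some fixed choice of the words, $\mathbb E\|\nabla\mathcal L(\widehat w)\|\ge3\epsilon$.

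By (3) and $r^2\le1/m$,

$$\frac{2^Hmn}{32}\ge\frac{(mn)^{3/2}\sqrt m}{64}\ge c\,\epsilon^{-3}\sqrt m .$$

Finally, $m\ge1$ always, and $m\ge c\min\{S,1/(M\epsilon^2)\}$ when $N\ge2$. ∎

#### Proof of Theorem 5

Take $m=1$ and $n=\lfloor\Xi\rfloor$, so that $r=\beta$. Let $U_{vk}$ be the term of $U_k$ belonging to the leaf $v$, and let $\bar S=\max\{S,T\}$. Draw independent uniform positions $\tau_{vk}\in[\bar S]$ and set

$$U_k^\tau=\bar S\sum_{v:\ \tau_{vk}=\tau}U_{vk}.$$

The average of $U_k^\tau$ over $\tau$ is $U_k$.

If $S\ge T$, replace $U_k$ by $U_k^\tau$ in the $\tau$-th support loss. This changes no averaged loss.

If $T>S$, delete the first term of (4) and add $\beta\eta r^2U_k^\tau(x/r)$ to the $\tau$-th query loss. The averaged query loss gains a term whose derivatives of orders zero to three are at most $C\eta$. Formula (6) is unchanged, because the inner path from $(x,0)$ does not move $x$.

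In both cases, the proof of Proposition 2 gives Assumption 1 and the same gradient bound.

Now modify the referee. A call to a sample containing $U_k^\tau$ *tests* whether $\tau=\tau_{vk}$ for the current leaf $v$. The referee reports the result and discloses $c_{vk}$ only upon success. All positions of a leaf are disclosed when it is finished. Step 2 of the proof of Proposition 3 applies without further change.

Let $X$ be the number of pairs $(v,k)$ found by a successful test within $t$ calls. If a pair is not yet found and fewer than $\bar S/2$ of its positions have been tested, its next test succeeds with conditional probability at most $2/\bar S$. At most $2t/\bar S$ pairs have $\bar S/2$ or more positions tested. Hence $\mathbb EX\le4t/\bar S$.

Finishing the root requires $X>2^Hn/4$. For $t\le2^Hn\bar S/64$, Markov's inequality bounds the probability of this by $\frac14$. With probability at least $\frac12$, the output therefore has gradient norm at least $4\epsilon$. Fix the words and positions by averaging, and note that $2^Hn\bar S/64\ge c(S+T)\epsilon^{-3}$. ∎

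### 5.2 Proofs for Section 4: Upper Bounds

Let $\Gamma_i=1+b_i+\|\nabla l_{T_i}(w)\|$. In the next two proofs we condition on $(i,\tau')$, write $g=l_i(\cdot;\tau')$, and prove the bounds with $\Gamma_i$ in place of $\Gamma(w)$. Lemma 14 then removes the conditioning.

#### Proof of Proposition 6

The first two bounds follow from Lemma 13, because $\|\nabla g(w)\|\le\|\nabla l_{T_i}(w)\|+b$.

For the third, let $(w_j)$ and $(w_j^A)$ be the paths of $l_{S_i}$ and $l_A$. Then

$$\|w^A_{j+1}-w_{j+1}\|\le(1+\alpha L)\|w_j^A-w_j\|+\alpha\|\nabla l_A(w_j)-\nabla l_{S_i}(w_j)\| .$$

The point $w_j$ does not depend on $A$. The last term thus has $L^2$ norm at most $\alpha b/\sqrt m$, and so $\|w_j^A-w_j\|_{L^2}\le C/\sqrt m$.

Apply Lemma 12 with the full support set as the reference. The vectors $p_j$ do not depend on $A$, and $\|p_j\|\le C\Gamma_i$ by Lemma 13. We obtain

$$\|G_A-G_*\|\le2L\|w_N^A-w_N\|+2\alpha\sum_{j<N}\Big(\rho\|w_j^A-w_j\|\,\|p_{j+1}\|+\big\|(\nabla^2l_A-\nabla^2l_{S_i})(w_j)\,p_{j+1}\big\|\Big).$$

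The last vector is a mean of $m$ independent centered vectors of norm at most $C\Gamma_i$. Taking $L^2$ norms and using $\alpha N\le1/(8L)$ gives the claim. ∎

#### Proof of Proposition 7

Write

$$w_1=w-\alpha\nabla l_{S_i}(w),\qquad J=I-\alpha\nabla^2l_{S_i}(w),$$

$$e=-\alpha(\nabla l_A-\nabla l_{S_i})(w),\qquad V=-\alpha(\nabla^2l_A-\nabla^2l_{S_i})(w),\qquad Z=\nabla g(w_1+e)-\nabla g(w_1).$$

Then

$$G_A-G_*=(J+V)Z+V\nabla g(w_1).\tag{7}$$

Let primes denote the same quantities at $w'$. By independence, $\|e\|_{L^2}\le C/\sqrt m$ and $\|e-e'\|_{L^2}\le C\|w-w'\|/\sqrt m$. Since $g$ has a Lipschitz gradient and Hessian,

$$\|Z\|\le L\|e\|,\qquad\|Z-Z'\|\le\rho\|w_1-w_1'\|\,\|e\|+L\|e-e'\| .$$

The matrix $J+V=I-\alpha\nabla^2l_A(w)$ has norm at most $2$ and is $\alpha\rho$-Lipschitz. This gives the difference bound for the first term of (7). For the second term, $V\nabla g(w_1)-V'\nabla g(w_1')$ is a mean of $m$ independent centered vectors of norm at most $C\Gamma_i\|w-w'\|$. The first claim follows.

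For the decomposition, take $J\nabla^2g(w_1)e+V\nabla g(w_1)$ as the mean of the $X_\tau$. The remainder is

$$\mathcal R_A=(J+V)\big(Z-\nabla^2g(w_1)e\big)+V\nabla^2g(w_1)e .$$

Its first term has norm at most $\rho\|e\|^2$.

Both $e$ and $V$ are means of $m$ bounded centered terms, which are independent across samples. Expand $\mathbb E\|e\|^4$ and $\mathbb E\|V\nabla^2g(w_1)e\|^2$ as sums over four sample indices. A summand vanishes if some index occurs exactly once. At most $3m^2$ summands remain, each bounded by $C/m^4$. Hence $\|\mathcal R_A\|_{L^2}\le C/m$. ∎

#### Proof of Theorem 8

*Step 1: the levels.* Let $\bar Y_\ell(w)=\mathbb EY_\ell(w)$. In all three cases,

$$\|Y_\ell(w)\|_{L^2}\le Cs_\ell\Gamma(w),\qquad\|Y_\ell(w)-Y_\ell(w')\|_{L^2}\le C\lambda_\ell\Gamma(w)\|w-w'\|,$$

$$\Big\|\sum_\ell\bar Y_\ell(w)-\nabla\mathcal L(w)\Big\|\le C\delta\,\Gamma(w).$$

Case (a) follows from Lemmas 13 and 14. In the other cases, $\sum_\ell\bar Y_\ell$ telescopes to $\mathbb EG_A$ with $|A|=2^{\bar\ell}$, or to $\mathbb EG_*$. Case (b) then follows from Proposition 6. Case (c) follows from Propositions 6 and 7, since the terms $X_\tau$ have mean zero and cancel in $Y_\ell$ for $\ell\ge1$.

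*Step 2: the estimation error.* Fix $k$ and $\ell$, and let $k_0\le k$ be the latest multiple of $q_\ell$. Since $(q_\ell-1)\delta<s_\ell/\lambda_\ell\le1$, the iterates $w^{k_0},\dots,w^k$ lie within distance one of each other. By Lemma 14, their values of $\Gamma$ differ by at most a factor $C$.

The error $\widehat G_{k,\ell}-\bar Y_\ell(w^k)$ is a sum of martingale differences. Conditionally on the history before iteration $k_0$, its second moment is at most

$$C\,\Gamma(w^{k_0})^2\Big(\frac{s_\ell^2}{B_\ell}+\frac{(q_\ell-1)\lambda_\ell^2\delta^2}{B_\ell'}\Big)\le C\nu_\ell^2\delta^2\,\Gamma(w^{k_0})^2 .$$

Take square roots and then expectations. Summing over $\ell$, using $\sum_\ell\nu_\ell\le C$ and adding the bias gives

$$\mathbb E\|\widehat G_k-\nabla\mathcal L(w^k)\|\le C\delta\,\mathbb E\,\Gamma(w^k).\tag{8}$$

*Step 3: descent.* By Lemma 14 and the normalized update,

$$\mathcal L(w^{k+1})\le\mathcal L(w^k)-\delta\|\nabla\mathcal L(w^k)\|+2\delta\|\widehat G_k-\nabla\mathcal L(w^k)\|+C\delta^2\Gamma(w^k).$$

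The iterates stay in a fixed ball, so all expectations are finite. Insert (8), take $\delta$ small enough that $C\delta\le\frac12$, and sum over $k$. This gives

$$\mathbb E\|\nabla\mathcal L(\widehat w)\|\le\frac{2\Delta}{K\delta}+C\delta\le(2\Delta+C)\delta\le\epsilon .$$

*Step 4: cost.* Let $t_\ell$ be the number of calls needed to evaluate $Y_\ell$ at one point. Since $q_\ell\le K$, level $\ell$ restarts at most $2K/q_\ell$ times. The total number of calls is therefore at most

$$C\delta^{-2}\sum_\ell t_\ell\Big(1+\frac{s_\ell\lambda_\ell}{\nu_\ell^2\delta}\Big).$$

We bound the sum in each case.

- In case (a), $t_0\le T+NS$, so the sum is at most $2(T+NS)/\delta$.
- In case (b), $t_\ell\le CN2^\ell$. The sum is at most $CN(2^{\bar\ell}+2^{\bar\ell/2}/\delta)\le CN\delta^{-1}\min\{\sqrt S,\delta^{-1}\}$.
- In case (c), $t_\ell\le C2^\ell$. The sum is at most $C(2^{\bar\ell}+\delta^{-1}\sum_\ell2^{-\ell/4})\le C/\delta$. ∎

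## 6. Conclusion and Future Work

For each fixed $N$, the finite-sum guarantee of Ji et al. can be improved by a factor of order $1/\epsilon$ under its own assumptions, and by no more. If the individual samples are regular, the dependence on the set sizes disappears for one inner step. With two or more steps and limited replay, a factor $\min\{\sqrt S,\epsilon^{-1}\}$ remains. The need to evaluate Hessians at accurately located inner iterates is therefore a real source of complexity.

Two questions are left open. First, our instance has only about $\epsilon^{-2}/S$ task types, and we do not know whether a buffer much larger than this lowers the worst-case multi-step complexity. Second, our lower-bound constants depend on $N$ and $\alpha$, so the optimal growth with $N$ is not determined here.

## Appendix A. Auxiliary Lemmas for the Lower Bounds

**Lemma 10.** *For every height $h$, every $x$ and $0\le j\le3$,*

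$$\sum_{v\text{ of height }h}\|D^j\pi_v(x)\|\le CR_h^{-j}.$$

*Proof.* Fix $x$ and $h$, and set $[f]=\sum_{j=0}^3R_h^j\|D^jf(x)\|/j!$. The Leibniz rule gives $[f_1f_2]\le[f_1][f_2]$. For siblings $v_1,v_2$ of height $h'\ge h$,

$$[1-g_{v_1}]+[g_{v_1}(1-g_{v_2})]\le1+C(2/3)^{h'-h}.$$

Indeed, the two values sum to at most one, and derivatives of order $j\ge1$ are at most $CR_{h'}^{-j}$. Descending from the root, we obtain

$$\sum_{v\text{ of height }h}[\pi_v]\le\prod_{s\ge0}\big(1+C(2/3)^s\big),$$

and this product is an absolute constant. ∎

**Lemma 11.** *Let $\theta$ be the code of a word in $[Q]^n$. Suppose that at most $n/4$ of its symbols are fixed and the others are independent and uniform. Then $\mathbb P(\|\xi-\theta\|\le\frac12)\le3/\sqrt Q$ for every fixed $\xi$.*

*Proof.* We may assume $\xi\ne0$. Let $\bar\xi=\xi/\|\xi\|$. The event implies $\langle\bar\xi,\theta\rangle\ge\sqrt3/2$. The fixed symbols contribute at most $\frac12$ to this inner product, so the others must contribute more than $\frac13$. The expected absolute value of their contribution is at most $\|\bar\xi\|_1/(Q\sqrt n)\le1/\sqrt Q$. Markov's inequality completes the proof. ∎

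## Appendix B. Auxiliary Lemmas for the Upper Bounds

Recall that $(1+\alpha L)^N\le e^{1/8}<2$.

**Lemma 12.** *Let $H_j,H_j'$ be matrices of norm at most $L$. Given vectors $p_N,p_N'$, set $p_j=(I-\alpha H_j)p_{j+1}$ and $p_j'=(I-\alpha H_j')p_{j+1}'$ for $j<N$. Then $\|p_j\|\le2\|p_N\|$, and*

$$\|p_0'-p_0\|\le2\|p_N'-p_N\|+2\alpha\sum_{j<N}\|(H_j'-H_j)p_{j+1}\| .$$

*Proof.* Each factor has norm at most $1+\alpha L$. This gives the first bound. For the second, iterate the identity

$$p_j'-p_j=(I-\alpha H_j')(p_{j+1}'-p_{j+1})-\alpha(H_j'-H_j)p_{j+1}.\qquad∎$$

The last two lemmas restate estimates of Ji et al. (2022) in the form used here.

**Lemma 13.** *Let $f,g$ have $L$-Lipschitz gradients and $\rho$-Lipschitz Hessians, with $\|\nabla f-\nabla g\|\le b'$. Let $(w_j)$ be the path of $f$ from $w$, and let $\Gamma'=1+b'+\|\nabla g(w)\|$. Then $\|\nabla g(w_N)\|\le2\Gamma'$, and*

$$\|G[f,g](w)\|\le4\Gamma',\qquad\|G[f,g](w)-G[f,g](w')\|\le C\Gamma'\|w-w'\| .$$

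*Proof.* We have $\|\nabla f(w_j)\|\le(1+\alpha L)^j\|\nabla f(w)\|$. Hence

$$L\|w_N-w\|\le\big((1+\alpha L)^N-1\big)\|\nabla f(w)\|\le\Gamma'.\tag{9}$$

This gives the first two bounds. The paths from $w$ and $w'$ stay within $2\|w-w'\|$ of each other. Lemma 12 then bounds the last difference by $(4L+16\alpha N\rho\,\Gamma')\|w-w'\|$. ∎

**Lemma 14.** *Under Assumption 1, $\|\Gamma_i\|_{L^2}\le C\Gamma(w)$ and*

$$\|\nabla\mathcal L(w')-\nabla\mathcal L(w)\|\le C\Gamma(w)\|w-w'\| .$$

*In particular, $\Gamma(w')\le C\Gamma(w)$ when $\|w-w'\|\le1$.*

*Proof.* Let $a=(1+\alpha L)^N$. The matrix product in $\nabla\mathcal L_i$ has norm at most $a$ and lies within $a-1$ of the identity. Together with the first inequality of (9), this gives

$$\|\nabla\mathcal L_i(w)-\nabla l_{T_i}(w)\|\le(a^2-1)\big(\|\nabla l_{T_i}(w)\|+b_i\big).$$

Since $a^2-1<0.3$, averaging over tasks yields

$$\|\nabla l_T(w)\|\le\|\nabla\mathcal L(w)\|+0.3\big(\|\nabla l_T(w)\|+\sigma+b\big).$$

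Thus $\|\nabla l_T(w)\|\le C\Gamma(w)$, and Assumption 1 gives the first claim. The second follows by averaging Lemma 13 over tasks, and it implies the third. ∎

## References

- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.
- L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.
- A. Fallah, A. Mokhtari, and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. In *AISTATS*, 2020.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.
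- C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 2017.
- M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24, 2015.
- L. He and S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.
- Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. In *NeurIPS*, 2020.
- Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. In *NeurIPS*, 2021.
- Y. Hu, J. Wang, X. Chen, and N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.
- K. Ji, J. Yang, and Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. *Journal of Machine Learning Research*, 23, 2022. arXiv:2002.07836.
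- W. Jiang, S. Yang, Y. Wang, L. Zhang, and Z. Li. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723, 2026.
- J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
- Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- H. Yang and J. Kwok. Efficient variance reduction for meta-learning. In *ICML*, 2022.
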